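# Near-global structured nonnegative matrix factorization by multiplicative updates in an enlarged inner dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the approximation of a nonnegative $p\times p$ matrix $P$ with element sum 1 by a product $VAV^\top$ of nonnegative matrices. The multiplicative updates of Vanluyten, Willems and De Moor never increase the Kullback–Leibler divergence, but they can stall far above its minimum. We combine them with a randomized step that appends two columns to $V$. The combined iteration is still monotone. For every $P$ and every normalized start with finite divergence, it reaches a divergence at most $\varepsilon\leqslant 1$ above the *global* minimum for inner dimension $a$. The inner dimension grows by at most $\exp(O(\sqrt a\,\varepsilon^{-5/2}\log^2(3a/\varepsilon)))$, independently of $p$. For fixed $a$ and $\varepsilon$, the expected cost in exact arithmetic is polynomial. Under the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent $\sqrt a$ is optimal up to logarithmic factors among polynomial-time methods. For distance matrices, a growth polynomial in $a/\varepsilon$ suffices.

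*Keywords:* Nonnegative matrix factorization; Kullback–Leibler divergence; Multiplicative updates; Bicriteria approximation; Small-set expansion

## 1. Introduction

Approximate nonnegative matrix factorizations are usually computed by descent methods, of which the multiplicative updates of Lee and Seung [12] are the best known. Vanluyten, Willems and De Moor [19] gave such updates for the structured factorization $P\simeq VAV^\top$. They proved that the Kullback–Leibler divergence is nonincreasing and that the fixed points are the stationary points.

Later convergence results for multiplicative updates and their safeguarded variants [6,7,8,13] also concern stationarity. For the structured model, Huang, Fu and Sidiropoulos [9] prove identifiability under a scattering condition, and convergence of a regularized method to a stationary point. None of these results compares the attained divergence with the global minimum. Global guarantees are known for exact factorizations of fixed inner dimension, for separable data, and for data close to a factorizable matrix in the Frobenius norm [2]. Exact likelihood maximization in topic models is NP-hard [3]. Greedy methods that add rank-one terms have global guarantees [4,14,15], but these rely on an oracle for a nearly best term.

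In this paper, we strengthen the monotonicity theorem of [19] to a global guarantee for arbitrary data with element sum 1. We add an *insertion step* that raises the inner dimension by two. As long as the divergence is more than $\varepsilon$ above the global minimum for inner dimension $a$, this step lowers it by an amount that depends only on $a$ and $\varepsilon$. For fixed $\varepsilon$, at most $\exp(O(\sqrt a\log^2(3a)))$ insertions are needed. Conversely, assume the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, for large $a$, no polynomial-time algorithm achieves even $\varepsilon=1$ with inner dimension $\exp(c\sqrt a)$, where $c>0$ is an absolute constant.

To our knowledge, both bounds are new. They are asymptotic in nature: the constants are large, and the upper bound is informative only when $p$ exceeds the inner dimension it allows.

Several tools come from earlier work. The latent variable view of the divergence is that of Finesso and Spreij [6], and rank-one insertion follows [14]. Enumeration in a spectral subspace is from [1,11], and the comparison of local with global correlation is from [5]. Intersections of random half-spaces were used by Rothvoß [18] to prove Lovett's bound in communication complexity. The lower bound uses symmetrized graph products in the spirit of [16,17], and an entropy argument similar to [10].

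Section 2 recalls the updates and shows that a large inner dimension alone gives no guarantee. Section 3 contains the insertion step and the main theorem, and Section 4 the lower bound. Section 5 treats hidden Markov realization and clustering.

We use the following notation. Logarithms are natural, $e$ is the all-ones vector, $1_S$ is the indicator vector of $S$, and $\circ$ is the elementwise product. The matrix $P\in\mathbb R_+^{p\times p}$ is scaled so that $e^\top Pe=1$, and $(X,Y)$ is a random pair with law $P$. Its marginals are $r=Pe$ and $c=P^\top e$. We write
$$r(S)=\sum_{k\in S}r_k,\qquad \|x\|_r^2=\sum_kr_kx_k^2,$$
and likewise for $c$. For a matrix $Q$ we put $q_{kl}=Q_{kl}/(r_kc_l)$. Rows with $r_k=0$ and columns with $c_l=0$ are disregarded in these expressions. Mutual information is denoted by $I(\cdot\,;\cdot)$.

## 2. Structured factorization with fixed inner dimension

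The divergence is $D(P\|Q)=\sum_{kl}\bigl(P_{kl}\log(P_{kl}/Q_{kl})-P_{kl}+Q_{kl}\bigr)$.

**Problem 1.** For given $P$ and $a$, find $V\in\mathbb R_+^{p\times a}$ and $A\in\mathbb R_+^{a\times a}$ for which $D(P\|VAV^\top)$ is least.

A pair $(A,V)$ is *normalized* if $e^\top V=e^\top$ and $e^\top Ae=1$. With $Q=VAV^\top$ and elementwise division $P/Q$, the updates of [19] are
$$A\leftarrow A\circ\bigl(V^\top (P/Q)V\bigr),\tag{1}$$
$$V\leftarrow V\circ\bigl((P/Q)VA^\top+(P/Q)^\top VA\bigr),\quad\text{with columns rescaled to sum 1}.\tag{2}$$
We set $0/0=0$ in $P/Q$, and leave unchanged any column that (2) would make zero.

**Theorem 1** [19, Theorem 3]. *Applied to a normalized pair with finite divergence, each of (1) and (2) gives a normalized pair whose divergence is not larger.*

Zero entries cause no difficulty. For normalized $(A',V')$, Jensen's inequality bounds the decrease of the divergence from below by
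$$\sum_{klij}\frac{P_{kl}V_{ki}A_{ij}V_{lj}}{Q_{kl}}\log\frac{V'_{ki}A'_{ij}V'_{lj}}{V_{ki}A_{ij}V_{lj}},$$
and each update maximizes this expression over its own factor.

We measure the quality of an approximation against
$$d_a(P)=\inf\{D(P\|WH):W\in\mathbb R_+^{p\times a},\ H\in\mathbb R_+^{a\times p}\}.$$
This is at most the optimal value of Problem 1, so it is the more demanding benchmark.

**Lemma 1.** *For every $d>d_a(P)$ there is a random variable $Z$, jointly distributed with $(X,Y)$ and taking at most $a$ values, such that $I(X;Y|Z)<d$. Consequently*
$$D(P\|rc^\top)\leqslant d_a(P)+\log a.\tag{3}$$

**Proof.** Take $Q=WH$ with $D(P\|Q)<d$. Rescaling $Q$ to element sum 1 does not increase the divergence. So we may write $Q=\sum_{z=1}^a w_zu_zv_z^\top$ with probability vectors $w,u_z,v_z$. Define
$$\Pr(Z=z\,|\,X=k,Y=l)=w_zu_z(k)v_z(l)/Q_{kl}.$$
Then $D(P\|Q)$ is the divergence of the law of $(X,Y,Z)$ from the law $w_zu_z(k)v_z(l)$. By the chain rule it is at least $I(X;Y|Z)$. Inequality (3) follows from $D(P\|rc^\top)=I(X;Y)\leqslant I(X;Y|Z)+\log a$. □

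An excess of $\log a$ is thus attained without iterating. The updates may do no better, however large the inner dimension is.

**Theorem 2.** *Let $a,b\geqslant2$ and $P=I_a/a$, so that Problem 1 has optimal value 0. Among the positive normalized pairs of inner dimension $b$, there is a nonempty open set from which alternating (1) and (2) gives $D(P\|VAV^\top)\to\log a$.*

**Proof.** Write $V=(ee^\top+U)/a$ with $e^\top U=0$. Every positive normalized pair with $U=0$ is a fixed point. Let $A^\circ=(2ee^\top-I_b)/(2b^2-b)$ and $m=Ue/b$.

At $A=A^\circ$ we have $(P/Q)_{kk}=a(1-2m_k)+O(\|U\|^2)$. The factor multiplying $A_{ij}$ in (1) is therefore
$$\frac1a\sum_k(1+U_{ki}+U_{kj}-2m_k)+O(\|U\|^2)=1+O(\|U\|^2).$$
Update (2) then gives
$$U'=U\Bigl(I_b-\frac2b\,ee^\top+bA^\circ\Bigr)+O(\|U\|^2).$$
The symmetric matrix in parentheses has eigenvalues $0$ and $1-1/(2b-1)$.

The map $(A,U)\mapsto(A',U')$ is smooth and fixes each $(A,0)$. Hence, in a neighborhood of $(A^\circ,0)$ and in the Frobenius norm,
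$$\|U'\|\leqslant\gamma\|U\|,\qquad\|A'-A\|\leqslant C\|U\|$$
with constants $\gamma<1$ and $C$. Summing the geometric series shows that sufficiently close starts stay in this neighborhood and satisfy $U\to0$. Thus $VAV^\top\to ee^\top/a^2$, whose divergence is $\log a$. □

## 3. Structured factorization with insertions

For probability vectors $u,v$ and $\theta\in[0,1]$, an *insertion* is the operation
$$V\leftarrow\begin{bmatrix}V&u&v\end{bmatrix},\qquad 
A\leftarrow\begin{bmatrix}(1-\theta)A&0&0\\0&0&\theta\\0&0&0\end{bmatrix}.\tag{4}$$
It preserves normalization and replaces $Q$ by $(1-\theta)Q+\theta uv^\top$. We first show that a useful insertion exists, and then how to find one.

Fix $a\geqslant1$ and $0<\varepsilon\leqslant1$. With a sufficiently large absolute constant $C_1\geqslant1$, put
$$\ell=\log\frac{3a}{\varepsilon},\quad M=\frac{C_1a\ell^4}{\varepsilon^3},\quad K=\frac{100M}{\varepsilon},\quad n=\Bigl\lceil\frac{600\sqrt M}{\varepsilon}\Bigr\rceil,\quad \beta=\frac{4^{-n}}K.$$

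Let the current approximation $Q$ have element sum 1 and finite divergence. A *level* is a number $\bar\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\bar\alpha\geqslant M^{-2}$. For each level define
$$\lambda=M\bar\alpha,\qquad R_{kl}=P_{kl}\min(1/q_{kl},\lambda),\qquad \Phi(x,y)=x^\top Ry-(r^\top x)(c^\top y).$$
Since $0\leqslant R\leqslant\lambda P$, the Cauchy–Schwarz inequality gives
$$|x^\top Ry|\leqslant\lambda\|x\|_r\|y\|_c.\tag{5}$$
The truncation at $\lambda$ is what leads to the exponent $\sqrt a$.

**Lemma 2.** *Let $\widetilde Q=(1-\varepsilon/8)Q+(\varepsilon/8)rc^\top$. If $D(P\|\widetilde Q)>d_a(P)+3\varepsilon/4$, then there are a level $\bar\alpha$, a set $S$ of rows and a set $T$ of columns with*
$$r(S)c(T)\leqslant\bar\alpha,\qquad\Phi(1_S,1_T)\geqslant\varepsilon\bar\alpha/10.\tag{6}$$

**Proof.** Put $\theta=\varepsilon/8$, so that $\tilde q\geqslant\theta$. Set
$$h=\frac{\varepsilon}{16},\quad\gamma=\frac{\varepsilon}{C_0\ell},\quad L=\Bigl\lceil\frac{\log(a/\gamma)}h\Bigr\rceil,\quad m=a(L+1)^2,\quad\omega=\frac\gamma m.$$
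Since $\log(m/(3\theta\gamma))=O(\ell+\log C_0)$, we can fix the absolute constant $C_0\geqslant3$ so that
$$3\gamma\log\frac m{3\theta\gamma}\leqslant\frac\varepsilon4.\tag{7}$$
Then $1/\omega=O(a\ell^3/\varepsilon^3)$, and we fix $C_1$ so that
$$M\geqslant\frac1\omega\Bigl(1+\log\frac1{\theta\omega}\Bigr).\tag{8}$$

Lemma 1 gives $Z$ with at most $a$ values and $I(X;Y|Z)<D(P\|\widetilde Q)-3\varepsilon/4$. For each value $z$, divide the rows into $L+1$ classes. Class $i$, for $0\leqslant i<L$, consists of the rows $k$ with
$$e^{-h(i+1)}<\Pr(Z=z\,|\,X=k)\leqslant e^{-hi}.$$
The *last* class contains the remaining rows, on which this probability is at most $\gamma/a$. Divide the columns in the same way.

A *cell* is a triple $s=(z,S,T)$ of a value, one of its row classes and one of its column classes, such that $\omega_s=\Pr(Z=z,X\in S,Y\in T)>0$. There are at most $m$ cells. Let $P_s\leqslant P/\omega_s$ be the law of $(X,Y)$ given this event. Let $u_s$ be the law of $X$ given $Z=z,\ X\in S$, and $v_s$ the law of $Y$ given $Z=z,\ Y\in T$. Write $\mathbb E_s$ for expectation under $P_s$, and put
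$$\Delta_s=\mathbb E_s\log\frac{P_{kl}\,u_s(k)v_s(l)}{(P_s)_{kl}\,\widetilde Q_{kl}}.$$
The chain rule gives $\sum_s\omega_sD(P_s\|u_sv_s^\top)\leqslant I(X;Y|Z)$. Hence
$$\sum_s\omega_s\Delta_s=D(P\|\widetilde Q)-\sum_s\omega_sD(P_s\|u_sv_s^\top)>\frac{3\varepsilon}4.\tag{9}$$

By Gibbs' inequality and data processing,
$$\mathbb E_s\log\frac{u_s(k)}{r_k}\leqslant D(P_se\|r)\leqslant D(P_s\|P),$$
and the same holds for $v_s$. Therefore
$$\Delta_s\leqslant D(P_s\|P)+\log\frac1\theta\leqslant\log\frac1{\theta\omega_s}.$$

Call a cell *bad* if $\omega_s<\omega$, or if $S$ or $T$ is a last class. The bad cells have total probability at most $3\gamma$. By Jensen's inequality and (7), they contribute at most $\varepsilon/4$ to (9). So some cell $s=(z,S,T)$ that is not bad has $\Delta_s>\varepsilon/2$.

For this cell, $\alpha=r(S)c(T)\geqslant\omega^2\geqslant M^{-2}$, and $u_s(k)v_s(l)\leqslant e^{2h}r_kc_l/\alpha$. On the support of $P_s$, put $t=P/P_s\geqslant\omega$. We obtain
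$$\mathbb E_s\log\frac t{\alpha\tilde q}>\frac\varepsilon2-2h=\frac{3\varepsilon}8.$$

We claim that, pointwise,
$$\log\frac t{\alpha\tilde q}\leqslant t\min\Bigl(\frac1{\alpha\tilde q},M\Bigr)-1.$$
If the minimum is its first argument, this is $\log x\leqslant x-1$. Otherwise, $t/\omega\geqslant1$ and (8) give
$$\log\frac t{\alpha\tilde q}\leqslant\log\frac t\omega+\log\frac1{\theta\omega}\leqslant\frac t\omega\Bigl(1+\log\frac1{\theta\omega}\Bigr)-1\leqslant tM-1.$$

Taking expectations and using $\tilde q\geqslant(1-\theta)q$, we find
$$\sum_{k\in S,\,l\in T}P_{kl}\min(1/q_{kl},M\alpha)\geqslant\Bigl(1-\frac\varepsilon8\Bigr)\Bigl(1+\frac{3\varepsilon}8\Bigr)\alpha\geqslant\Bigl(1+\frac\varepsilon5\Bigr)\alpha.$$
The level with $\bar\alpha/2<\alpha\leqslant\bar\alpha$ satisfies (6). □

The sets $S$ and $T$ depend on an unknown near-optimal factorization. The next lemma finds a substitute for them. Costs are counted in exact real arithmetic. Elementary functions and Gaussian samples have unit cost, and singular value decompositions and linear programs have polynomial cost.

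**Lemma 3.** *There is a randomized procedure that takes a level and returns vectors $x,y$ with entries in $[0,1]$. If (6) holds at this level for some $S$ and $T$, then $\Phi(x,y)\geqslant\beta$. The expected cost is always at most $\exp(\exp(O(n)))\,p^{O(1)}$.*

**Proof.** Put $\delta=4^{-n}/2$ and $\sigma=\varepsilon\sqrt{\bar\alpha}/100$. Starting from the empty list, we build a list of triples $(g_j,x_j,y_j)$ with $g_j>0$ and $\|x_j\|_r=\|y_j\|_c=1$. To the list we attach the Euclidean vectors and the operator
$$\xi_k=\bigl(\sqrt{g_j}\,x_j(k)\bigr)_j,\qquad\eta_l=\bigl(\sqrt{g_j}\,y_j(l)\bigr)_j,\qquad\Gamma y=\sum_jg_j\langle y_j,y\rangle_c\,y_j.$$
Note that
$$\sum_kr_k|\xi_k|^2=\sum_lc_l|\eta_l|^2=\operatorname{tr}\Gamma=\sum_jg_j.\tag{10}$$
Row $k$ is *active* if $|\xi_k|^2<K$, and column $l$ is active if $|\eta_l|^2<K$. Let $\mathcal U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $\delta$. Orthogonality refers to $\langle\cdot,\cdot\rangle_c$. Repeat the following steps.

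1. Maximize $x^\top Ry$ over $x$ supported on the active rows and $y\perp\mathcal U$ supported on the active columns, with $\|x\|_r,\|y\|_c\leqslant1$. This is a singular value problem. If the maximum is at most $\sigma$, stop in *Case 1*.
2. Otherwise append the maximizer. Give it the largest weight $g\leqslant\delta$ that keeps $\sum_jg_j\leqslant1$ and all $|\xi_k|^2,|\eta_l|^2\leqslant K$. If now $\sum_jg_j=1$, stop in *Case 2*.

Every pass but the last adds weight $\delta$ or deactivates a row or column. So there are at most $1/\delta+2p+1$ passes. A pass changes $\Gamma$ only on the invariant subspace $\mathcal U^\perp$, where its norm was less than $\delta$. Thus $\|\Gamma\|\leqslant2\delta$ throughout. By (10), $\dim\mathcal U\leqslant1/\delta$.

*Case 1.* Let $\mathcal U'$ be obtained from $\mathcal U+\mathbb Re$ by setting the inactive coordinates to zero. Its dimension is $d\leqslant1/\delta+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal U'$, and put $\nu=\varepsilon\bar\alpha/(100M)$.

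In orthonormal coordinates on $\mathcal U'$, cover $[-1,1]^d$ by $\exp(\exp(O(n)))$ cubes of diameter $\nu$. For each cube, use a linear program to look for $y$ with entries in $[0,1]$, supported on the active columns, with $\Pi y$ in the cube. Pair each $y$ found with the vector $x$ that maximizes $\Phi(\cdot,y)$, namely the indicator of $\{k:(Ry)_k>r_kc^\top y\}$. Return the best pair.

Suppose that (6) holds, and let $S',T'$ be the active parts of $S,T$. By (10), the inactive rows and the inactive columns each have mass at most $1/K$. Hence
$$\Phi(1_{S'},1_{T'})\geqslant\varepsilon\bar\alpha/10-2\lambda/K.$$
The cube containing $\Pi1_{T'}$ yields a vector $y$ for which $z=1_{T'}-y$ has $\|\Pi z\|_c\leqslant\nu$. The indicator of the active columns lies in $\mathcal U'$, so $|c^\top z|\leqslant\nu$. It follows that
$$\|z\|_c^2\leqslant c(T')+c^\top y\leqslant2c(T)+\nu.$$
The vector $z-\Pi z$ is supported on the active columns and orthogonal to $\mathcal U$. The stopping rule and (5) give
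$$1_{S'}^\top Rz\leqslant\lambda\nu+\sigma\sqrt{r(S)(2c(T)+\nu)}\leqslant\lambda\nu+\sigma\sqrt{3\bar\alpha}.$$
Each of $2\lambda/K$, $(\lambda+1)\nu$ and $\sigma\sqrt{3\bar\alpha}$ is at most $\varepsilon\bar\alpha/50$. Therefore
$$\Phi(1_{S'},y)\geqslant\frac{\varepsilon\bar\alpha}{10}-\frac{3\varepsilon\bar\alpha}{50}\geqslant\frac\varepsilon{25M^2}\geqslant\beta.\tag{11}$$

*Case 2.* Here (6) is not needed. We have
$$\sum_{kl}R_{kl}\langle\xi_k,\eta_l\rangle=\sum_jg_jx_j^\top Ry_j>\sigma,\qquad\sum_{kl}r_kc_l\langle\xi_k,\eta_l\rangle^2\leqslant2\delta.\tag{12}$$
The second inequality follows from (10), because $\sum_lc_l\eta_l\eta_l^\top$ has the same nonzero eigenvalues as $\Gamma$.

Draw independent standard Gaussian vectors $G_1,\dots,G_n$. Put $x_k=|\xi_k|/\sqrt K$ if $\langle G_i,\xi_k\rangle>0$ for all $i$, and $x_k=0$ otherwise. Define $y_l$ from $\eta_l$ in the same way, with the same $G_i$. Let $s_{kl}=|\xi_k||\eta_l|$ and $u_{kl}=\langle\xi_k,\eta_l\rangle/s_{kl}$, with $u_{kl}=0$ if $s_{kl}=0$. Sheppard's formula for the probability that two vectors lie in a random half-space gives
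$$\mathbb E\,x_ky_l=\beta\,s_{kl}\,\Psi(u_{kl}),\qquad\Psi(u)=\Bigl(1+\frac2\pi\arcsin u\Bigr)^n.$$

Write $u^+=\max(u,0)$. On $[-1,1]$,
$$\frac{n^2}{10}(u^+)^2\leqslant\Psi(u)\leqslant(1+|u|)^n\leqslant1+2^n|u|,$$
where the lower bound comes from the quadratic term of the binomial expansion.

By (5) and (10), $\sum R_{kl}s_{kl}\leqslant\lambda$. The Cauchy–Schwarz inequality and (12) then give
$$\sum_{kl}R_{kl}s_{kl}(u_{kl}^+)^2\geqslant\frac{\sigma^2}\lambda=\frac{\varepsilon^2}{10^4M},\qquad\sum_{kl}r_kc_ls_{kl}\Psi(u_{kl})\leqslant1+2^n\sqrt{2\delta}=2.$$
Hence
$$\mathbb E\,\Phi(x,y)\geqslant\beta\Bigl(\frac{n^2\varepsilon^2}{10^5M}-2\Bigr)\geqslant1.6\,\beta.$$
Since $\Phi(x,y)\leqslant\lambda/K\leqslant1$, a draw satisfies $\Phi(x,y)\geqslant\beta$ with probability at least $0.6\beta$. We draw until this happens, which takes $\exp(O(n))$ trials on average. □

**Lemma 4.** *Let $x,y$ have entries in $[0,1]$, and let $\Phi(x,y)\geqslant\beta$ at some level. Put $w=(r^\top x)(c^\top y)$ and $t=\beta/(2M^2)$. Then*
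$$Q'=(1-tw)Q+t\,(r\circ x)(c\circ y)^\top\tag{13}$$
*arises from $Q$ by an insertion, and $D(P\|Q')\leqslant D(P\|Q)-\beta^2/(4M^2)$.*

**Proof.** Since $x^\top Ry>0$, we have $w>0$. So (13) is of the form (4) with $\theta=tw$. The numbers $\zeta_{kl}=x_ky_l\min(1/q_{kl},\lambda)-w$ lie in $[-1,M]$, and $\sum P_{kl}\zeta_{kl}=\Phi(x,y)$. Using $\log(1+z)\geqslant z-z^2$ for $z\geqslant-1/2$, we get
$$D(P\|Q)-D(P\|Q')\geqslant\sum_{kl}P_{kl}\log(1+t\zeta_{kl})\geqslant t\beta-t^2M^2=\frac{\beta^2}{4M^2}.\qquad\square$$

We can now define the *insertion step*. Run the procedure of Lemma 3 at each level. The candidates are $Q$, $rc^\top$, $\widetilde Q$, and the matrices (13) for the returned pairs with $\Phi\geqslant\beta$. Move by (4) to a candidate of least divergence. A *round* is one insertion step followed by any finite number of updates (1) and (2).

**Theorem 3.** *Let $P\in\mathbb R_+^{p\times p}$ have element sum 1, let $a\geqslant1$ and $0<\varepsilon\leqslant1$, and put $\kappa=\beta^2/(4M^2)$. Perform rounds from any normalized pair of inner dimension $b$ with finite divergence. Then the following hold.*

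*(i) The divergence never increases.*

*(ii) If $D(P\|VAV^\top)>d_a(P)+\varepsilon$, the insertion step lowers the divergence by at least $\kappa$.*

*(iii) After $t_*=1+\lceil\kappa^{-1}\log a\rceil$ rounds,*
$$D(P\|VAV^\top)\leqslant d_a(P)+\varepsilon.$$
*The inner dimension is then at most*
$$b+2t_*\leqslant b+\exp\Bigl(C\sqrt a\,\varepsilon^{-5/2}\log^2\frac{3a}\varepsilon\Bigr),$$
*where $C$ is an absolute constant.*

*(iv) In exact arithmetic, these insertion steps have expected total cost at most $f(a,\varepsilon)(p+b)^{O(1)}$. The exponent is absolute, and $f$ is at most doubly exponential in $\sqrt a\,\varepsilon^{-5/2}\ell^2$.*

**Proof.** Part (i) follows from Theorem 1 and the fact that $Q$ is a candidate.

For (ii), suppose first that $D(P\|\widetilde Q)\leqslant D(P\|Q)-\varepsilon/4$. Then the candidate $\widetilde Q$ suffices, because $\kappa\leqslant\varepsilon/4$. Otherwise $D(P\|\widetilde Q)>d_a(P)+3\varepsilon/4$, and Lemma 2 gives (6) at some level. Lemmas 3 and 4 then give a candidate that gains $\kappa$.

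For (iii), the candidate $rc^\top$ and (3) show that the divergence is at most $d_a(P)+\log a$ after one round. By (i) and (ii), it is at most $d_a(P)+\varepsilon$ after $\lceil\kappa^{-1}\log a\rceil$ further rounds. Finally, $\log(2t_*)=O(n)$ and $n=O(\sqrt a\,\varepsilon^{-5/2}\ell^2)$.

Part (iv) follows from Lemma 3, since there are $O(1+\log M)$ levels. □

Randomness affects the cost but not the validity of (i)–(iii). Part (ii) also gives a stopping rule: an insertion step that gains less than $\kappa$ certifies that the divergence is at most $d_a(P)+\varepsilon$.

Any operation that preserves normalization and does not increase the divergence may be placed between insertions. If $P$ is symmetric, replacing $A$ by $(A+A^\top)/2$ is such an operation, by convexity. In that case Theorem 3 holds with $A$ symmetric.

## 4. Lower bound on the inner dimension

We now show that, under a standard but unproved hypothesis, the inner dimension must be exponential in $\sqrt a$. For a regular graph with vertex set $W$, let $\mu$ be the uniform measure on $W$. Let $G(S,T)$ be the probability that a uniformly chosen directed edge leads from $S$ to $T$.

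**Small-set expansion hypothesis** [16]. *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following two cases.*

*Yes: some $S$ with $\mu(S)=\delta$ has $G(S,S)\geqslant(1-\eta)\delta$.*

*No: every $S$ with $\mu(S)=\delta$ has $G(S,S)\leqslant\eta\delta$.*

As usual, $\delta|W|$ is an integer, and we may assume that it is at least 2. The parameters in this section are unrelated to those of Section 3.

**Theorem 4.** *Assume the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $a>4\cdot10^6$ and let $H=\lfloor\sqrt{a-1}/1000\rfloor$. No randomized polynomial-time algorithm has the following property: for every rational $P$ with element sum 1, it returns with probability at least $2/3$ a nonnegative factorization, structured or not, of inner dimension at most $e^{H/8}$ whose divergence exceeds the optimal value of Problem 1 by at most 1.*

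**Proof.** Note that $H\geqslant2$. Put $\rho=e^{-H/8}$ and $\tau=\rho^3/8$. Choose $\eta\leqslant1/4$ such that
$$2H\eta\lceil6a/\tau^2\rceil^2\leqslant\rho^2/4.\tag{14}$$
Let $\delta$ be given by the hypothesis, and put $m=\lceil1/\delta\rceil$ and $n=Hm$. Then $H\leqslant n\delta\leqslant2H$.

Given a graph, let $\Omega=W\times\{1,\dots,a-1\}$ be the set of labelled vertices. Draw independent pairs $(X_i,Y_i)\in\Omega^2$, for $i=1,\dots,n$, as follows. For $i\leqslant m$, take the two ends of a random directed edge and give them a common uniform label. For $i>m$, take $X_i$ and $Y_i$ independent and uniform.

Let $X$ and $Y$ be the *multisets* $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$, and let $P$ be their joint law. Then $r=c$. Since $n$ is constant, $P$ is computable in polynomial time. We compare the two cases through the *gain* $I(X;Y)-D(P\|Q)$ of an approximation $Q$.

*The Yes case.* Let $B_z$ be the set of multisets that meet $S\times\{z\}$, and let $r_z$ be $r$ conditioned on $B_z$. We have $r(B_z)\leqslant2H/(a-1)$. The matrix
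$$Q=\frac12rr^\top+\frac1{2(a-1)}\sum_{z=1}^{a-1}r_zr_z^\top$$
is feasible for Problem 1, and $q\geqslant1/2$ everywhere.

With probability at least $1-e^{-(1-\eta)\delta m}\geqslant1/2$, one of the first $m$ pairs has both vertices in $S$. In that event $X$ and $Y$ lie in a common $B_z$, and $q_{XY}\geqslant(a-1)/(8H^2)\geqslant125000$. The gain of $Q$ is therefore
$$\mathbb E\log q_{XY}\geqslant\log250>5.5.\tag{15}$$

*The No case.* A vertex set of measure at most $s$ splits into at most $\lceil3s/\delta\rceil$ blocks of measure at most $\delta/2$. Any two blocks lie in a common set of measure $\delta$. Hence
$$G(T,T')\leqslant\lceil3s/\delta\rceil^2\eta\delta\qquad\text{if }\mu(T),\mu(T')\leqslant s.\tag{16}$$

We claim that all functions $f,g$ from multisets to $[\rho,1]$ satisfy
$$\mathbb Ef(X)g(Y)\leqslant e^{3/2}\,\mathbb Ef(X)\,\mathbb Eg(Y).\tag{17}$$
Let $f_i=\mathbb E[f(X)|X_1,\dots,X_i]$ and $g_i=\mathbb E[g(Y)|Y_1,\dots,Y_i]$. Fix $i\leqslant m$ and condition on the first $i-1$ pairs. Write
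$$f_i=x+u(X_i),\qquad g_i=y+v(Y_i),$$
where $x=f_{i-1}$ and $y=g_{i-1}$ lie in $[\rho,1]$. The functions $u,v$ have mean zero and are bounded by 1 in absolute value. Norms refer to the uniform measure on $\Omega$.

The function $f$ is symmetric in the remaining $n'=n-i+1\geqslant n/2$ variables. Thus $u(X_i),\dots,u(X_n)$ are mutually orthogonal projections of $f-x$. Bessel's inequality gives $\|u\|_2^2\leqslant2/n$, and likewise $\|v\|_2^2\leqslant2/n$.

Split $u=u_0+u_1$, where $u_0=u\cdot1_{\{|u|\leqslant\rho\}}$, and split $v$ in the same way. Put
$$\Sigma=\frac1{2x}\sum_{j=i}^n\bigl(u_0(X_j)-\mathbb Eu_0\bigr).$$
This is a sum of independent centered terms of absolute value at most 1. From $e^z\leqslant1+z+z^2$ on $[-1,1]$, we get $\log\mathbb Ee^\Sigma\leqslant n'\|u_0\|_2^2/(4x^2)$. The function $f/x$ is a probability density bounded by $1/\rho$. The variational inequality for relative entropy gives
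$$\frac{n'\|u_0\|_2^2}{2x^2}=\mathbb E\Bigl[\frac fx\,\Sigma\Bigr]\leqslant\log\frac1\rho+\frac{n'\|u_0\|_2^2}{4x^2}.$$
So $\|u_0\|_2^2\leqslant Hx^2/n$. The same argument applies to $v_0$, and hence
$$\mathbb E\,u_0(X_i)v_0(Y_i)\leqslant Hxy/n.\tag{18}$$

It remains to bound the terms with $u_1$ or $v_1$. We have $\|u_1\|_1\leqslant2/(n\rho)$. The sets $\{|u|>\tau\}$ and $\{|v|>\tau\}$ have measure at most $2/(n\tau^2)$. Their projections to $W$ thus have measure at most $2a\delta/\tau^2$. By (14), (16) and $\delta\leqslant 2H/n$,
$$\mathbb E|u_1(X_i)v(Y_i)|\leqslant\tau\|u_1\|_1+\Pr\bigl(|u(X_i)|>\tau,\ |v(Y_i)|>\tau\bigr)\leqslant\frac{\rho^2}{2n}.$$
The same bound holds for $\mathbb E|u_0(X_i)v_1(Y_i)|$. Together with (18) and $xy\geqslant\rho^2$, this gives
$$\mathbb E[f_ig_i\,|\,\text{the first }i-1\text{ pairs}]\leqslant\Bigl(1+\frac{H+1}n\Bigr)f_{i-1}g_{i-1}.$$
The pairs with $i>m$ have independent components, so $\mathbb Ef(X)g(Y)=\mathbb Ef_mg_m$. Since $m(H+1)/n\leqslant3/2$, claim (17) follows.

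Now let $Z$ take at most $1/\rho$ values, with probabilities $w_z>0$. Put $\varphi_z(k)=\Pr(Z=z|X=k)$ and $\psi_z(l)=\Pr(Z=z|Y=l)$. Jensen's inequality, applied conditionally on $Z$, gives
$$I(X;Y)-I(X;Y|Z)=\mathbb E\log\frac{\varphi_Z(X)\psi_Z(Y)}{w_Z\Pr(Z|X,Y)}\leqslant\sum_zw_z\log\frac{\mathbb E\,\varphi_z(X)\psi_z(Y)}{w_z^2}.$$
Apply (17) to $\max(\varphi_z,\rho)$ and $\max(\psi_z,\rho)$, whose means are at most $w_z+\rho$. The right-hand side is then at most
$$\frac32+2\sum_zw_z\log\Bigl(1+\frac\rho{w_z}\Bigr)\leqslant3.5.$$
By Lemma 1, every factorization of inner dimension at most $e^{H/8}$ has gain at most $3.5$.

By (15), an algorithm as in the statement would achieve a gain above $4.5$ in the Yes case. Evaluating the gain of its output to accuracy $1/4$ would separate the two cases. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 5. Application to hidden Markov realization and clustering

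Let $P$ contain the probabilities of the strings of length two over an alphabet of size $p$. As shown in [19], a normalized pair $(A,V)$ defines a hidden Markov model with pair probabilities $VAV^\top$. Its emission matrix is $V^\top$, its initial law is $(Ae)^\top$, and its transition matrix is $\operatorname{diag}(Ae)^{-1}A$. Rows with $(Ae)_i=0$ may be chosen as arbitrary probability vectors.

Theorem 3 therefore yields a model, not necessarily stationary, whose expected log-likelihood on pairs is at most $\varepsilon$ below that of the best model with $a$ states. Taking $b=1$, its number of states is bounded independently of the alphabet size. The data need not come from a hidden Markov model.

In the clustering application of [19], $P$ is a distance matrix. Such matrices avoid the obstruction of Theorem 4. Define $\chi(P)=\sum_{kl}P_{kl}^2/(r_kc_l)$.

**Theorem 5.** *In the insertion step, replace $\delta$ by $\varepsilon^2/(2\cdot10^4M^2\chi(P))$ and $\beta$ by $\varepsilon/(25M^2)$. The step is then deterministic, and parts (i)–(iii) of Theorem 3 hold with $t_*$ polynomial in $a/\varepsilon$. The cost of the insertions in exact arithmetic is at most*
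$$\exp\bigl((2a\chi(P)/\varepsilon)^{O(1)}\bigr)(p+b)^{O(1)}.$$
*If $P$ is the scaled distance matrix of a finite metric space, then $\chi(P)\leqslant4$.*

**Proof.** If Case 2 of Lemma 3 occurred, then (12) and the Cauchy–Schwarz inequality would give
$$\sigma<\lambda\sqrt{2\delta\chi(P)}=\varepsilon\bar\alpha/100\leqslant\sigma.$$
So Case 1 always occurs, and (11) gives $\Phi\geqslant\varepsilon/(25M^2)$ whenever (6) holds. Lemma 4 and the proof of Theorem 3 now apply with $\kappa=\varepsilon^2/(2500M^6)$. The cubes lie in dimension at most $1/\delta+1$, which gives the cost.

For a metric $d$, let $D_k$ be the mean of $d(k,l)$ over $l$, and let $\bar D$ be the mean of the $D_k$. Averaging the triangle inequality gives $d(k,l)\leqslant D_k+D_l$ and $\bar D\leqslant2D_k$. Hence
$$\frac{P_{kl}}{r_kc_l}=\frac{d(k,l)\,\bar D}{D_kD_l}\leqslant4,$$
and so $\chi(P)\leqslant4$. □

## 6. Conclusion

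With an insertion step, the monotone updates for $P\simeq VAV^\top$ reach a divergence at most $\varepsilon$ above the global optimum of order $a$, for every $P$ with element sum 1. The price is a larger inner dimension, which does not depend on $p$. For fixed $\varepsilon$, the logarithm of the added dimension is $O(\sqrt a\log^2(3a))$. Under the small-set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method can make it $o(\sqrt a)$.

We leave open the logarithmic gap, the best dependence on $\varepsilon$, and whether the doubly exponential constant in the cost can be avoided. The insertions are not of the form $uu^\top$, so the upper bound does not cover the factorization $P\simeq VV^\top$.
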